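\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Exact $k$-Means, $k$-Medians and Bregman Clustering in 1D\\ from One Exchange Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gr\o nlund et al.\ showed that $n$ points on a line can be clustered optimally in linear space under the $k$-Means cost, the $k$-Medians cost or any Bregman Divergence. They used three algorithms, with running times $O(kn)$, $n2^{O(\sqrt{\lg\lg n\lg k})}$ and $O(n\lg U)$. Chi and Lian recently obtained $O(n\lg k)$ time on sorted input, which implies all three bounds. We give a short, self-contained proof of these results. It has one structural lemma, which places the next clustering we need close to one we already have, and one subroutine, which searches the nearby clusterings in linear time. The earlier proofs also depend on a linear time solver for the regularized problem, on convexity of the optimal cost in $k$, and on procedures for resolving ties. We use none of these.
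\end{abstract}

\section{Introduction}
In centroid based clustering we are given points $x_1,\dots,x_n$, an integer $1\le k\le n$ and a distance measure $d$. The task is to choose centroids $\mu_1,\dots,\mu_k$ minimizing
\[
\sum_{\ell=1}^n\ \min_{1\le i\le k} d(x_\ell,\mu_i).
\]
Squared Euclidean distance gives $k$-Means, which is NP-hard already in the plane \cite{MNV}. On the line the clusters can be taken to be intervals, and dynamic programming finds the optimum in $O(kn^2)$ time \cite{WS}.

The same is true \cite{NN} for $k$-Medians, where $d(x,\mu)=|x-\mu|$, and for Bregman Clustering \cite{BMDG}, where $d$ is
\[
D_f(x,\mu)=f(x)-f(\mu)-f'(\mu)(x-\mu)
\]
for a differentiable, strictly convex function $f$ on an interval. The main result of Gr\o nlund, Larsen, Mathiasen, Nielsen, Schneider and Song is that all three problems have much faster algorithms that use linear space. As in their paper, arithmetic operations, comparisons and evaluations of $f$ and $f'$ cost one step each.

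\begin{theorem}[{\cite[Theorems 5, 7, 8 and Section 4]{GLM}}]\label{thm:main}
For 1D $k$-Means, $k$-Medians and Bregman Clustering, an optimal clustering can be found using $O(n)$ space and
\begin{enumerate}
\item[(i)] $O(kn)$ time if the input is sorted, along with the optimal costs for all $k'\le k$;
\item[(ii)] $n2^{O(\sqrt{\lg\lg n\lg k})}$ time if $k=\Omega(\lg n)$;
\item[(iii)] $O(n\lg U)$ time if the points are integers of $\lg U$ bits.
\end{enumerate}
For $k$-Means the points may carry positive weights.
\end{theorem}

\subsection{Earlier Work}
The fast algorithms view a clustering as a path with $k$ edges in a graph whose weights satisfy the Monge inequality. Wu \cite{Wu} reached $O(kn)$ time using the SMAWK matrix search \cite{SMAWK}. Bein, Larmore and Park \cite{BLP} and Aggarwal, Schieber and Tokuyama \cite{AST} replaced the constraint on the number of edges by a penalty $\lambda$ per edge. This \emph{regularized} problem is solved in linear time by the algorithms of Wilber \cite{Wilber} and of Galil and Park \cite{GP}. A suitable $\lambda$ exists because the optimal cost is convex in $k$. When several edge counts tie, optimal paths with the fewest and the most edges are computed and spliced together.

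Gr\o nlund et al.\ use these tools for all three bounds. For (i) they read $\lambda$ off Wu's dynamic program, with Hirschberg's recursion \cite{Hirschberg} as an alternative. For (ii) they invoke Schieber's recursive parametric search \cite{Schieber}, and for (iii) they binary search for $\lambda$.

The closest work to ours, and the simplest previous route we know to the whole of Theorem~\ref{thm:main}, is by Chi and Lian \cite{CL}. They achieve $O(n\lg k)$ time by cutting the input into blocks, merging the blocks in pairs, and correcting the number of edges greedily after each round. Besides SMAWK, their proof cites four results: the regularized solver, convexity, Wan's theorem on optimal paths with extreme edge counts \cite{Wan}, and the splicing procedure. They then prove that removing a block boundary changes the extreme edge counts by at most one, and that optimal paths with consecutive edge counts interlace. Interlacing, and its use for adding one edge in linear time, go back to work on inscribed polygons \cite{BDDG,SMAWK}.

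\subsection{Our Contribution}
We replace the four cited results and the two structural statements just listed by a single lemma, Lemma~\ref{lem:exchange}. Its proof applies the Monge inequality once. The new observation is that removing a block boundary moves the \emph{entire} optimal path only slightly, for the same reason that adding an edge does. One dynamic program therefore performs both operations. It accepts any optimal paths as input, so ties need no separate treatment. We also keep one edge in reserve for each remaining boundary, so that the greedy phase only ever adds edges.

The $O(n\lg k)$ bound and the scheme of merging and greedy correction are due to Chi and Lian. Swapping the ends of two paths is a standard step \cite{BLP,AST}, and so is considering an optimum closest to a given solution. For bound (i) alone, our argument is a variant of the interlacing argument and has about the same length. The saving is that the same lemma also yields (ii) and (iii). Apart from binary heaps and sorting, the only earlier algorithm we use is SMAWK, which is proved in the appendix. We do not reprove the two further results of \cite{GLM}, namely linear time for the regularized problem and the reporting data structure built on it.

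\section{Algorithms for 1D $k$-Means}\label{sec:alg}
Assume $x_1\le\dots\le x_n$. For $0\le i<j\le n$, let
\[
C(i,j)=\min_\mu\sum_{\ell=i+1}^{j} w_\ell\, d(x_\ell,\mu)
\]
be the cost of the group $(i,j]=\{i+1,\dots,j\}$. The weights $w_\ell$ are positive, and equal to $1$ in the unweighted problem. This section uses only two properties of the distance measure.
\begin{enumerate}
\item[(D1)] We have $d\ge 0$ and $d(x,x)=0$. For $\mu\le\nu$, the difference $d(x,\mu)-d(x,\nu)$ is nondecreasing in $x$.
\item[(D2)] Every group $(i,j]$ has an optimal centroid in $[x_{i+1},x_j]$. After $O(n)$ preprocessing, this centroid and $C(i,j)$ can be computed in constant time.
\end{enumerate}
For $k$-Means, the difference in (D1) is linear in $x$ with slope $2(\nu-\mu)$. The optimal centroid is the weighted mean, and $C(i,j)=\sum w_\ell x_\ell^2-(\sum w_\ell x_\ell)^2/\sum w_\ell$ with sums over the group. Prefix sums thus give (D2).

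A \emph{path} from $a$ to $c$ is a sequence of integers $a=P_0<P_1<\dots<P_p=c$, which we also regard as a set of nodes. It has $e(P)=p$ edges and cost $C(P)=\sum_i C(P_{i-1},P_i)$. The following facts are known, and the proof of the inequality is a condensed form of the one in \cite{GLM}.

\begin{lemma}\label{lem:monge}
The centroids of the groups of a cheapest $k$-edge path from $0$ to $n$ form an optimal clustering. Moreover, the Monge inequality holds:
\begin{equation}\label{eq:monge}
C(s,v)+C(u,t)\le C(s,t)+C(u,v)\qquad\text{for } s\le u<v\le t.
\end{equation}
\end{lemma}
\begin{proof}
The centroids of a path give a clustering that costs no more than the path. Conversely, given $k$ centroids, assign each point to the leftmost of its nearest centroids. By (D1) this produces at most $k$ groups of consecutive points. Splitting a group never raises the cost, so some $k$-edge path costs no more than the given clustering.

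For \eqref{eq:monge}, let $\mu$ and $\nu$ be the centroids of $(u,v]$ and $(s,t]$. Suppose $\mu\le\nu$. Every point $x$ of $(s,u]$ satisfies $x\le\mu$, so $d(x,\mu)-d(x,\nu)\le d(\mu,\mu)-d(\mu,\nu)\le0$. Moving these points from $\nu$ to $\mu$ creates the groups $(s,v]$ and $(u,t]$ at no extra cost. If $\mu>\nu$, move the points of $(v,t]$ instead.
\end{proof}

\subsection{Searching Near a Path in Linear Time}
\begin{definition}
Let $P$ and $Q$ be paths from $a$ to $c$ with $p$ and $q$ edges, and put $P_{p+1}=P_{p+2}=c$. We call $Q$ \emph{near} $P$ if $|q-p|\le1$ and $P_{i-1}\le Q_i\le P_{i+1}$ for $i=1,\dots,q$.
\end{definition}

\begin{lemma}\label{lem:search}
Given a path $P$ from $a$ to $c$, we can find a cheapest path near $P$ for each of the at most three possible edge counts in $O(c-a)$ time and space.
\end{lemma}
\begin{proof}
Let $W_0=\{a\}$ and $W_i=\{P_{i-1},P_{i-1}+1,\dots,P_{i+1}\}$ for $1\le i\le p+1$. These windows have total size at most $2(c-a)+p+2=O(c-a)$. Set $C(j,m)=\infty$ for $j\ge m$. Starting from $D_0(a)=0$, compute
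\[
D_i(m)=\min_{j\in W_{i-1}}\ D_{i-1}(j)+C(j,m)\qquad(m\in W_i).
\]
The required costs are the finite values $D_q(c)$ with $|q-p|\le1$, and the paths are recovered by following the minimizers.

Computing $D_i$ amounts to finding the row minima of the matrix $A(m,j)=D_{i-1}(j)+C(j,m)$. For $j<j'$ and $m<m'$, this matrix satisfies
\begin{equation}\label{eq:tm}
A(m,j')<A(m,j)\ \Longrightarrow\ A(m',j')<A(m',j).
\end{equation}
Indeed, the premise forces $j'<m$ and $D_{i-1}(j')<\infty$. The conclusion is then immediate if $D_{i-1}(j)=\infty$, and otherwise follows from \eqref{eq:monge} for $j<j'<m<m'$. By Lemma~\ref{lem:smawk} in the appendix, $D_i$ takes $O(|W_{i-1}|+|W_i|)$ time and space.
\end{proof}

\subsection{The Exchange Lemma}
For $\lambda\in\R$, write $C_\lambda(P)=C(P)+\lambda e(P)$. A path is \emph{$\lambda$-optimal} if it minimizes $C_\lambda$ among all paths with the same endpoints. Such a path is in particular cheapest for its number of edges.

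\begin{lemma}\label{lem:exchange}
Consider paths from $a$ to $c$, and let $P$ be one of them.
\begin{enumerate}
\item[(a)] If $P$ minimizes $C_\lambda$ among the paths through some node $b\in P$, then some $\lambda$-optimal path is near $P$.
\item[(b)] If $P$ is $\lambda$-optimal and there are $\lambda$-optimal paths with more edges than $P$, then one of those is near $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the $\lambda$-optimal paths, restricted in case (b) to those with more edges than $P$, choose $Q$ so that the symmetric difference $P\sd Q$ is smallest. We claim that the nodes of $P\sd Q$, in increasing order, belong alternately to $P$ and to $Q$.

Suppose instead that two consecutive nodes $u<z$ of $P\sd Q$ lie on the same path. Let $(u,v)$ be the edge of that path leaving $u$, so that $v\le z$. Let $(s,t)$ be the edge of the other path with $s<u<t$. Then $v\le t$, since otherwise $t$ would be a node of $P\sd Q$ between $u$ and $z$. Exchange the nodes after $u$:
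\[
S=(P\cap[a,u])\cup(Q\cap(u,c]),\qquad T=(Q\cap[a,u])\cup(P\cap(u,c]).
\]
This replaces the edges $(s,t),(u,v)$ by $(s,v),(u,t)$ and keeps all the others. By \eqref{eq:monge},
\[
C_\lambda(S)+C_\lambda(T)\le C_\lambda(P)+C_\lambda(Q).
\]
Both $P\sd S$ and $P\sd T$ are proper subsets of $P\sd Q$, as the first omits $u$ and the second omits $z$. In case (a), one of $S,T$ contains $b$ and has penalized cost at least $C_\lambda(P)$, so the other is $\lambda$-optimal. In case (b), both are $\lambda$-optimal, and one has more edges than $P$ because $e(S)+e(T)=e(P)+e(Q)>2e(P)$. Either conclusion contradicts the choice of $Q$, which proves the claim.

Hence, for every $x$, the numbers of nodes of $P$ and of $Q$ in $[a,x]$ differ by at most one. Taking $x=c$, $x=Q_i$ and $x=P_{i+1}$ gives $|e(Q)-e(P)|\le1$, $P_{i-1}\le Q_i$ and $Q_i\le P_{i+1}$, respectively.
\end{proof}

\subsection{An $O(kn)$ Time, Linear Space Algorithm}
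Let $P$ be a path from $a$ to $c$ that is $\lambda$-optimal for some $\lambda$. The penalties for which $P$ is optimal are the solutions of the finitely many linear inequalities $C_\lambda(P)\le C_\lambda(Q)$, so they form a closed interval. Call its left endpoint the \emph{gain} $g(P)$. The inequalities that bound $\lambda$ from below are exactly those with $e(Q)>e(P)$. Thus $g(P)=-\infty$ if $e(P)=c-a$, and $g(P)$ is finite otherwise.

\begin{lemma}\label{lem:step}
If $e(P)<c-a$, then in $O(c-a)$ time and space we can compute $g(P)$ and a $g(P)$-optimal path $P^+$ with $e(P)+1$ edges.
\end{lemma}
\begin{proof}
At $\lambda=g(P)$ one of the lower bounds is tight, so a path with more edges than $P$ is also optimal. By Lemma~\ref{lem:exchange}(b), one such path is near $P$, and it has exactly $e(P)+1$ edges. The path $P^+$ that Lemma~\ref{lem:search} returns for this edge count is therefore $g(P)$-optimal. It ties with $P$ at this penalty, which gives $g(P)=C(P)-C(P^+)$.
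\end{proof}

\begin{theorem}\label{thm:kn}
On sorted input, optimal clusterings with $1,2,\dots,k$ clusters can be produced one after another in $O(kn)$ total time and $O(n)$ space.
\end{theorem}
\begin{proof}
The single edge from $0$ to $n$ is $\lambda$-optimal for all large $\lambda$. Apply Lemma~\ref{lem:step} $k-1$ times, keeping only the current path.
\end{proof}

\subsection{An $O(n\lg k)$ Time Algorithm}
Lemma~\ref{lem:step} is cheaper on a short range, so, following \cite{CL}, we add most of the edges inside small blocks. For a power of two $B\le n$, the nodes $\lfloor in/B\rfloor$ with $0\le i\le B$ cut $[0,n]$ into $B$ \emph{blocks}, each of length between $1$ and $2n/B$. Halving $B$ merges the blocks in pairs. We keep one path across each block, and let $K$ be the total number of edges on these paths.

Let $k\ge2$. Start with the power of two $B$ that satisfies $k/4<B\le k/2$, and with a single edge in each block. Then repeat the following round.
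\begin{description}
\item[Grow.] While $K<k-(B-1)$, choose a block whose path $P$ has the largest gain, set $\lambda\leftarrow g(P)$, and replace $P$ by $P^+$.
\item[Merge.] If $B=1$, output the path and stop. Otherwise halve $B$. In each new block, apply Lemma~\ref{lem:search} to the concatenation of the two old paths, and keep a returned path with the smallest $C_\lambda$.
\end{description}

\begin{theorem}\label{thm:nlogk}
On sorted input with $k\ge2$, this algorithm finds an optimal clustering in $O(n\lg k)$ time and $O(n)$ space.
\end{theorem}
\begin{proof}
We first show that each Grow phase takes at most $2B$ steps and ends with $K=k-B+1$. A step is always possible, because $K<k\le n$ implies that some block has finite gain. The first phase takes $k-2B+1$ steps. This number lies between $1$ and $2B$, so in particular $\lambda$ is set before the first Merge. Merging $2B$ blocks into $B$ blocks changes $K$ by at most $B$ from its value $k-2B+1$. The next Grow phase therefore starts with $k-3B+1\le K\le k-B+1$, as required.

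Next, all block paths are $\lambda$-optimal at all times. This holds initially if we regard $\lambda$ as sufficiently large. A Grow step moves $\lambda$ down to the largest left endpoint of the paths' optimality intervals. Every path thus stays optimal, and $P^+$ is optimal by Lemma~\ref{lem:step}. In a Merge, the concatenation minimizes $C_\lambda$ among paths through the old boundary, so the path kept is $\lambda$-optimal by Lemma~\ref{lem:exchange}(a). The output is therefore a $\lambda$-optimal path from $0$ to $n$ with $k$ edges, and Lemma~\ref{lem:monge} turns it into an optimal clustering.

For the running time, store $P$ and $P^+$ for every block and keep the gains in a binary heap. Computing all successors at the start of a round takes $O(n)$ time, as does the Merge. Each of the at most $2B$ Grow steps recomputes one successor and updates the heap, in $O(n/B+\lg B)$ time. A round thus costs $O(n+B\lg B)$, and all rounds together cost $O(n\lg k+k\lg k)=O(n\lg k)$. Each block uses space proportional to its length.
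\end{proof}

\section{Other Distance Measures}
To carry Theorems~\ref{thm:kn} and~\ref{thm:nlogk} over to the other costs, we only have to check (D1) and (D2). These calculations are standard \cite{BMDG,NN}.

\subsection{Bregman Divergences}
Convexity gives $D_f\ge0$, and clearly $D_f(x,x)=0$. Expanding the definition yields
\[
D_f(x,\mu)-D_f(x,\nu)=(x-\mu)\bigl(f'(\nu)-f'(\mu)\bigr)-D_f(\mu,\nu).
\]
Since $f'$ is increasing, (D1) follows. Now let $\mu$ be the weighted mean of a group, and take the weighted sum of the identity over that group. The first term on the right sums to zero, so $\mu$ is at least as good as every $\nu$. Its cost is $\sum w_\ell f(x_\ell)-f(\mu)\sum w_\ell$. Prefix sums of $w_\ell$, $w_\ell x_\ell$ and $w_\ell f(x_\ell)$ give (D2).

\subsection{$k$-Medians}
For $\mu\le\nu$, the continuous function $|x-\mu|-|x-\nu|$ increases on $[\mu,\nu]$ and is constant on either side, which gives (D1). The median $x_m$ with $m=\lceil(i+j)/2\rceil$ is an optimal centroid of $(i,j]$. Writing $\sigma_r=x_1+\dots+x_r$, we have $C(i,j)=\sigma_i+\sigma_j-2\sigma_m+(2m-i-j)x_m$, which gives (D2).

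\subsection{The Three Time Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:kn}, which also handles $k=1$ in the other parts. For (ii), heapsort followed by Theorem~\ref{thm:nlogk} takes $O(n\lg n)$ time. This is within the bound, since $k=\Omega(\lg n)$ implies $\lg\lg n=O(\sqrt{\lg\lg n\lg k})$. For (iii), radix sort the points in $O(n\lg U)$ time and $O(n)$ space. If there are at most $k$ distinct values, they serve as centroids at cost zero. Otherwise $k<U$, and Theorem~\ref{thm:nlogk} takes $O(n\lg U)$ time.
\end{proof}

\section*{Final Remarks}
After Lemma~\ref{lem:monge}, the algorithms use only \eqref{eq:monge} and constant time access to $C$. They therefore find a cheapest $k$-edge path for arbitrary Monge weights.

Chi and Lian also obtain $O(n\lg(n-k+1))$ time when $n/2<k<n$. This follows by running our argument in the opposite direction, since the proof of Lemma~\ref{lem:exchange}(b) works equally with ``fewer'' in place of ``more''. Start from all $n$ unit edges and the power of two $B$ with $(n-k)/2<B\le n-k$. In each round, remove edges until $K=k+(B-1)$, each time raising $\lambda$ to the smallest right endpoint of the optimality intervals.

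We leave two questions open.
\begin{itemize}
\item Can an optimal clustering of sorted points be found in $O(n)$ time for every $k$?
\item Can the optimal costs for all $k=1,\dots,n$ be found in near-linear total time, as asked in \cite{GLM}?
\end{itemize}

\appendix
\section{Finding Row Minima in Linear Time Using SMAWK}
\begin{lemma}[\cite{SMAWK}]\label{lem:smawk}
Let $A$ be an $r\times N$ matrix over $\R\cup\{\infty\}$ that satisfies \eqref{eq:tm} and whose entries can be evaluated in constant time. The leftmost minimum of every row can be found in $O(r+N)$ time and space.
\end{lemma}
\begin{proof}
Number the rows $1,\dots,r$; if $r=0$ there is nothing to do. Scan the columns from left to right with a stack, whose current height we denote by $h$. When column $j$ arrives, pop the stack as long as $h\ge1$ and $A(h,j)<A(h,\mathrm{top})$. Then push $j$ if $h<r$, and discard it otherwise.

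If the popping stops at height $h\ge1$, then $j$ is no better in row $h$ than a column to its left. By \eqref{eq:tm} the same holds in all earlier rows. So a discarded column contains no leftmost minimum, and a column stored at height $h$ contains none in rows $1,\dots,h-1$. A column popped from height $h$ is strictly beaten in row $h$, and by \eqref{eq:tm} in all later rows, so it contains none at all. The at most $r$ columns left on the stack therefore contain every leftmost minimum.

Recurse on these columns and the even rows. By \eqref{eq:tm}, the position of the leftmost minimum is nondecreasing in the row. For each odd row it thus suffices to scan the remaining columns between the answers for its two neighbours, using the first or last remaining column when a neighbour is missing. These scans take $O(r)$ time together. The top call costs $O(r+N)$, and the recursive calls cost $O(r+r/2+r/4+\cdots)=O(r)$, in both time and space.
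\end{proof}

\end{document}
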